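# Interacting Particle Systems on Sparse Networks: a sharp snapshot threshold for joint inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Wang, Lu and Maggioni estimate a network of $N$ agents in $\mathbb R^d$ and its interaction kernel by least squares over nonnegative weights. A parameter count suggests that about $N/d$ snapshots are needed. We study how far this can be improved when each agent is influenced by at most $s$ others and the estimator is not told so. The data are independent snapshots of i.i.d. positions and their velocities. The kernel lies in a finite-dimensional space of bounded functions satisfying kernel coercivity.

The answer depends on the weakest mean-field force in that space. If this force is nonzero, and the space, the initial law and $s$ are fixed, then $O(\log N)$ noiseless snapshots identify the system, and alternating least squares started from the complete network converges linearly. Under a pointwise coercivity condition, let $\lambda$ be the signal-to-noise ratio of the weakest force. For a fixed conditioning constant and $1/N\ll\lambda\ll1/s$, identification from noiseless data has a sharp threshold at
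$$2\lambda^{-1}\log(N\lambda)$$
snapshots. Below it, the data are fitted exactly by networks that share no edge with the true one. For $\lambda=O(1/N)$, order $N$ snapshots are necessary even when $s=1$.

## 1 Introduction

In many multi-agent systems, neither the network nor the interaction law is known, and both must be inferred from data. Independent experiments are often costly, so it matters how many are required.

Lang, Wang, Lu and Maggioni [1] introduced a joint least squares estimator for this problem. With $p$ basis functions and $L$ observations per trajectory, their experiments indicate a critical sample size of order $(N^2+p)/(NLd)$. They regard this as optimal, since it balances equations against unknowns. However, their weights are nonnegative, and their basic test networks have two neighbors per agent. Such networks lie on the boundary of the parameter set, where counting equations can mislead. This paper determines what replaces the count for snapshot data.

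### 1.1 Problem setup

Consider $N\ge4$ agents, where agent $i$ has drift $\sum_{j\ne i}a_{ij}\Phi(X^j-X^i)$. As in [1], the weight matrix belongs to
$$\mathcal M=\Big\{\mathbf a:\ a_{ij}\ge0,\ a_{ii}=0,\ \sum_ja_{ij}^2=1\text{ for all }i\Big\}.$$
The kernel belongs to a $p$-dimensional space $\mathcal H$ of maps $\mathbb R^d\to\mathbb R^d$. Let $\mathcal M_s\subset\mathcal M$ consist of the matrices with at most $s$ nonzero entries per row. The true parameters are $\mathbf a^*\in\mathcal M_s$ and $\Phi_*\in\mathcal H\setminus\{0\}$.

We observe i.i.d. positions $X^{i,m}\sim\mu$ and velocities
$$V^{i,m}=\sum_{j\ne i}a^*_{ij}\Phi_*(X^{j,m}-X^{i,m})+\sigma\xi^{i,m},\qquad i\in[N],\ m\in[M].$$
The $\xi^{i,m}$ are standard Gaussian vectors, independent of each other and of the positions. This is the case $L=1$ of [1], and it includes one Euler–Maruyama step of the stochastic system. The estimator minimizes
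$$\mathcal E_M(\mathbf a,\Phi)=\frac1{NM}\sum_{i,m}\Big|V^{i,m}-\sum_{j\ne i}a_{ij}\Phi(X^{j,m}-X^{i,m})\Big|^2$$
over all of $\mathcal M\times\mathcal H$, with no sparsity constraint or penalty.

**Problem statement.** For $\sigma=0$, say that the data *identify* $(\mathbf a^*,\Phi_*)$ if this pair is the only zero of $\mathcal E_M$ in $\mathcal M\times\mathcal H$. We seek the smallest $M$ for which this holds with high probability.

### 1.2 Main results: logarithmic recovery and a sharp threshold

Section 2 defines a conditioning constant $\kappa$ and two comparable constants $\lambda_0,\lambda$, which measure the weakest mean-field force in $\mathcal H$. There are three contributions.

1. **An upper bound.** For bounded kernels with kernel coercivity, order $\kappa^4r(p+\log(eN/r))$ snapshots suffice, where $r=\min\{N-1,s+1/\lambda_0\}$. The estimator is also stable under noise (Theorem 3.1).
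2. **A sharp threshold.** Under pointwise coercivity, and when $N\lambda$ and $1/(s\lambda)$ exceed a large power of $\kappa$, the threshold lies between $(2\pm\varepsilon)\lambda^{-1}\log(N\lambda)$ (Theorem 3.2). It depends on neither the true kernel nor the true weights. For fixed $\kappa$ and $\lambda=O(1/N)$, the order $N$ cannot be improved (Theorem 3.3).
3. **An algorithmic guarantee.** For fixed $\kappa$, $s$ and $\lambda_0>0$, alternating least squares (ALS) started from the complete network converges linearly from $O(\log N)$ noiseless snapshots (Theorem 3.4).

One consequence is that unused basis functions can be very expensive. For a bounded-degree Kuramoto network with Gaussian initial phases of fixed variance at least $3$, a dictionary of $O(\sqrt{\log N})$ harmonics raises the requirement from $O(\log N)$ to $N^{\gamma+o(1)}$, for any prescribed $\gamma\in(0,1)$.

### 1.3 Related work

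**Joint inference.** The theory in [1] gives identifiability in the large sample limit, conditioning bounds for $M$ polynomial in $N$, and asymptotic normality of an operator regression estimator. The multi-type extension [2] proves recovery assuming a restricted isometry property. Liu, Gao and Duan [3] add a local drift and prove identifiability for the population loss. The mean-field quadratic form used below comes from the coercivity theory of homogeneous systems [4,5]; see also [1, Appendix A.5].

**Nonnegative sparse recovery.** For a known linear design, it is well established that nonnegativity can replace an $\ell^1$ penalty [6–10]. The closest result is due to Shadmi, Jung and Caire [11]. For subgaussian entries with common mean $b$, they show that order $s\log(N/s)+b^{-2}\log N$ measurements suffice. Theorem 3.1 carries this idea to a bilinear problem, in which the design depends on the unknown kernel. Theorem 3.2 adds a converse, the correct logarithm and the leading constant.

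**Random polytopes.** The lower bound asks when a random convex hull contains the origin, a question going back to Wendel [12]. Exact Gaussian formulas appear in [13]. We use the approach through large deviations and half-space depth from [14,15]. For Gaussian columns and a known kernel, the constant $2$ is suggested by the familiar radius $\sqrt{2\log(N/M)}$ of a Gaussian polytope. Here the columns are non-Gaussian and dependent, and the result must cover all agents and all candidate kernels at once.

## 2 Coercivity conditions

Let $X,Y\sim\mu$ be independent, and let $\rho$ be the law of $Y-X$. The *mean-field force* of a kernel and its conditional covariance are
$$F_\Phi(x)=\mathbb E\,\Phi(Y-x),\qquad \Sigma_\Phi(x)=\operatorname{Cov}\Phi(Y-x).$$
Set
$$\|\Phi\|^2=\mathbb E\operatorname{tr}\Sigma_\Phi(X),\qquad [\Phi]^2=\mathbb E|F_\Phi(X)|^2 ,$$
and write $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$ for the corresponding bilinear forms. Then $\|\Phi\|_{L^2(\rho)}^2=\|\Phi\|^2+[\Phi]^2$. The kernel coercivity condition of [1] states that $\|\Phi\|^2\ge c\|\Phi\|^2_{L^2(\rho)}$ on $\mathcal H$.

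Suprema below are essential suprema with respect to $\rho$ or $\mu$. Since $\mathcal H$ is finite-dimensional, the exceptional null sets can be chosen independently of $\Phi$.

**Assumption 2.1 (Bounded kernels and kernel coercivity).** There is $\kappa\ge\max\{2,\sqrt p\}$ such that, for all $\Phi\in\mathcal H\subset L^\infty(\rho)$,
$$\|\Phi\|_\infty\le\kappa\|\Phi\|,\qquad \|F_\Phi\|_\infty\le\kappa[\Phi].$$

By equivalence of norms, such a $\kappa$ exists whenever the basis is bounded and kernel coercivity holds. The sharp threshold and the lower bounds need a stronger condition.

**Assumption 2.2 (Pointwise coercivity).** With the same $\kappa$, we have $\Sigma_\Phi(x)\succeq\kappa^{-2}\|\Phi\|_\infty^2I_d$ for all $\Phi\in\mathcal H$ and $\mu$-almost every $x$.

Taking traces shows that this condition implies $d\le\kappa^2$.

**Definition 2.3 (Mean-field coercivity constants).** Let
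$$\lambda_0=\min_{\Phi\in\mathcal H\setminus\{0\}}\frac{[\Phi]^2}{\|\Phi\|^2}.$$
Under Assumption 2.2, also let
$$\ell_\Phi(x)=F_\Phi(x)^{\mathsf T}\Sigma_\Phi(x)^{-1}F_\Phi(x),\qquad \lambda(\Phi)=\mathbb E\,\ell_\Phi(X),\qquad \lambda=\min_{\Phi\in\mathcal H\setminus\{0\}}\lambda(\Phi).$$

The minima exist by continuity on the unit sphere. Under both assumptions, $\kappa^{-2}\lambda_0\le\lambda\le\kappa^2\lambda_0$.

Write $\bar a_i=\sum_ja_{ij}$. Conditioning on the position of agent $i$ shows that the expected noiseless loss is
$$\mathcal E_\infty(\mathbf a,\Phi)=\frac1N\sum_i\Big(\sum_{j\ne i}\|a_{ij}\Phi-a^*_{ij}\Phi_*\|^2+[\bar a_i\Phi-\bar a_i^*\Phi_*]^2\Big).\tag{2.1}$$
Because rows are nonnegative unit vectors, the first term vanishes only at the truth. So $\lambda_0$ plays no role in identifiability when $M=\infty$. Its effect is on the sample size.

## 3 Theoretical guarantees

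All proofs are in Appendix A. The letters $C,c$ denote positive absolute constants unless stated otherwise.

### 3.1 Recovery below the parameter count

**Theorem 3.1.** Let Assumption 2.1 hold. Let $\delta\in(0,1/2]$ and $r=\min\{N-1,s+1/\lambda_0\}$, with $1/0=\infty$. Suppose that
$$M\ge C\kappa^4\delta^{-2}\,r\big(p+\log(eN/r)\big).$$
With probability at least $1-2/N$, the following hold for all $\mathbf a^*\in\mathcal M_s$ and $\Phi_*\in\mathcal H\setminus\{0\}$.

(i) If $\sigma=0$, then $(1-\delta)\mathcal E_\infty\le\mathcal E_M\le(1+\delta)\mathcal E_\infty$ on $\mathcal M\times\mathcal H$. In particular, the data identify $(\mathbf a^*,\Phi_*)$.

(ii) For any $\sigma\ge0$, every minimizer of $\mathcal E_M$ satisfies
$$\mathcal E_\infty(\widehat{\mathbf a},\widehat\Phi)\le C\sigma^2\,\frac{r(p+\log(eN/r))}{M}.$$

The reason is that all false edges carry nonnegative multiples of one kernel. Their mean-field forces therefore cannot cancel one another.

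The uniqueness in (i) extends to longer trajectories with exact velocities, because further observations only add equations.

### 3.2 The sharp threshold

**Theorem 3.2.** For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ with the following property. Let Assumptions 2.1 and 2.2 hold, and suppose that
$$\frac{\kappa^K}{N}\le\lambda\le\frac1{s\,\kappa^{K}}.\tag{3.1}$$

(i) Let $\sigma=0$ and $M\ge(2+\varepsilon)\lambda^{-1}\log(N\lambda)$. With probability at least $1-2/N$, the data identify $(\mathbf a^*,\Phi_*)$, simultaneously for all $\mathbf a^*\in\mathcal M_s$ and $\Phi_*\in\mathcal H\setminus\{0\}$.

(ii) Let $M\le(2-\varepsilon)\lambda^{-1}\log(N\lambda)$, and fix any $\mathbf a^*\in\mathcal M_s$. With probability at least $1-2/N$ over the positions, and whatever the velocities are, $\mathcal E_M$ has a continuum of zeros $(\mathbf a,\Phi)\in\mathcal M\times\mathcal H$ such that $a_{ij}a^*_{ij}=0$ for all $i,j$.

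The zeros in (ii) have relative graph error $\|\mathbf a-\mathbf a^*\|_F/\|\mathbf a^*\|_F=\sqrt2$, the largest value possible in $\mathcal M$. When $\lambda$ falls below the range (3.1), this failure persists up to a linear sample size.

**Theorem 3.3.** For every $K>0$ there is $K'$ with the following property. Let Assumptions 2.1 and 2.2 hold. If $\lambda\le\kappa^K/N$, $s\le N/2$ and $1\le M\le\kappa^{-K'}N$, then the conclusion of Theorem 3.2(ii) holds.

For fixed $\kappa$, this matches the $O(N)$ bound of Theorem 3.1.

These lower bounds concern the admissible set $\mathcal M$ of [1]. A method that imposes sparsity can avoid the dependence on $\lambda$; see Remark A.3.

### 3.3 Convergence of ALS

The ALS algorithm of [1] alternates two steps. The *network step* solves a nonnegative least squares problem for each row and normalizes the result. The *kernel step* minimizes $\mathcal E_M$ over $\Phi$.

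We start from the complete network $a^0_{ij}=(N-1)^{-1/2}$, $j\ne i$, and take a kernel step to obtain $\Phi^0$. For $\tau\ge1$, a network step gives $\mathbf a^\tau$ and a kernel step gives $\Phi^\tau$. Every step uses the same data.

**Theorem 3.4.** Let Assumption 2.1 hold, with $\lambda_0>0$ and $\sigma=0$. There is $C_1=C_1(\kappa,\lambda_0,s)$ such that the following holds with probability at least $1-1/N$ when $M\ge C_1\log N$. For all $\mathbf a^*\in\mathcal M_s$ and $\Phi_*\in\mathcal H\setminus\{0\}$, the iteration is well defined, and for $\tau\geq1$,
$$\max_i|\mathbf a_{i\cdot}^\tau-\mathbf a^*_{i\cdot}|+\frac{\|\Phi^\tau-\Phi_*\|}{\|\Phi_*\|}\le C_1\Big(1-\frac1{3(1+s\kappa^2)}\Big)^\tau .$$

## 4 Applications

### 4.1 Gaussian initial conditions

Let $\mu$ be a nondegenerate Gaussian law on $\mathbb R^d$. Let $\mathcal H$ be any fixed finite-dimensional space of bounded kernels that contains no nonzero constant. The truncated Lennard-Jones dictionary of [1] is an example.

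If $\|\Phi\|=0$, then $\Phi$ is constant almost everywhere, so Assumption 2.1 holds for some $\kappa$. If $[\Phi]=0$, then a Gaussian convolution of $\Phi$ vanishes, and hence $\Phi=0$. Thus $\lambda_0>0$.

By Theorem 3.1, $O(s\log(eN/s))$ noiseless snapshots identify the system. For fixed $s$, Theorem 3.4 shows that ALS recovers it from $O(\log N)$ snapshots.

### 4.2 Kuramoto model on a network, with an enlarged dictionary

Take $d=1$, $\Phi_*=\sin$, $\sigma=0$ and a fixed $s$. Let $\mu=\mathcal N(0,v)$ with $v\ge3$, and
$$\mathcal H_J=\operatorname{span}\{\cos kx,\ \sin kx:\ 1\le k\le J\}.$$
Call $M_*$ a *sharp threshold* if, for each $\varepsilon>0$, the probability of identification tends to $1$ when $M\ge(1+\varepsilon)M_*$ and to $0$ when $M\le(1-\varepsilon)M_*$.

**Corollary 4.1.** The following hold as $N\to\infty$.

(a) For fixed $v$ and $J$, $O(\log N)$ snapshots suffice.

(b) For fixed $v$ and $\gamma\in(0,1)$, and $J=\lfloor\sqrt{\gamma(\log N)/v}\rfloor$, there is a sharp threshold $M_*=N^{\gamma+o(1)}$.

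(c) Fix $J$ and $\beta>0$, and let $v=\beta\log N$. If $\beta J^2<1$, there is a sharp threshold
$$M_*=2(1-\beta J^2)\,N^{\beta J^2}\log N.$$
If $\beta J^2\ge1$, order $N$ snapshots are necessary and sufficient.

For example, take $\beta=1/10$. The *same system* then requires $N^{0.1}$, $N^{0.4}$, $N^{0.9}$ or $N$ snapshots, up to logarithms, when the dictionary has one, two, three or four harmonics.

## 5 Conclusion

On sparse networks, the sample size required by the estimator of [1] is governed by the weakest mean-field force in the hypothesis space, even when that force belongs to a kernel absent from the dynamics. It can be logarithmic, a power of $N$, or linear. Under pointwise coercivity and (3.1), its leading constant is determined.

The lower bounds are for one observation per trajectory. The constants are not optimized for small networks, and ALS is not shown to attain the constant $2$. Extensions in these directions remain open.

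## Appendix A. Theoretical analysis

Fix an agent $i$, put $n=N-1$, and label the other agents by $j\in[n]$. Write $x_m$ for the position of agent $i$ in snapshot $m$, and $y_{jm}$ for that of agent $j$. Define vectors in $\mathbb R^{Md}$ by
$$v_j(\Phi)=(\Phi(y_{jm}-x_m))_m,\qquad \bar v(\Phi)=(F_\Phi(x_m))_m,\qquad \tilde v_j=v_j-\bar v.$$
Conditionally on $x=(x_m)$, the maps $\tilde v_j$ are i.i.d. and centered. Put $|\cdot|_M=M^{-1/2}|\cdot|$.

For $Z\in\mathcal H^n$, set
$$\bar Z=\sum_jZ_j,\quad \|Z\|_1=\sum_j\|Z_j\|,\quad \|Z\|_2^2=\sum_j\|Z_j\|^2,\quad \|Z\|_{\mathcal E}^2=\|Z\|_2^2+[\bar Z]^2,$$
and let $\mathcal AZ=\sum_jv_j(Z_j)$.

Call $Z$ *aligned* if, outside some set $S$ with $|S|\le s$, all $Z_j$ are nonnegative multiples of one kernel. Every error array
$$Z_j=b_j\Phi-a^*_{ij}\Phi_*,\qquad b\ge0,$$
is aligned. Its noiseless loss in row $i$ is $|\mathcal AZ|_M^2$.

### A.1 Near-isometry on aligned arrays

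For $G\in\mathcal H$ and $W\in\mathcal H^n$, define
$$T(G,W)=\bar v(G)+\sum_j\tilde v_j(W_j),\qquad \mathsf N(G,W)^2=[G]^2+\|W\|_2^2.$$
Then $\mathbb E|T|_M^2=\mathsf N^2$ and $\mathcal AZ=T(\bar Z,Z)$. The next lemma uses the standard net and block argument of compressed sensing [16], with the mean treated as a separate variable.

**Lemma A.1.** Let Assumption 2.1 hold, with $k\in[n]$ and $\delta\in(0,1)$. Suppose that $M\ge C\kappa^4\delta^{-2}k(p+\log(en/k))$. With probability at least $1-N^{-2}$, for all $(G,W)$,
$$\big||T(G,W)|_M^2-\mathsf N(G,W)^2\big|\le\delta\big(\mathsf N(G,W)+\|W\|_1/\sqrt k\big)^2.$$

**Proof.** Fix $(G,W)$ with $\mathsf N=1$, and consider one snapshot. Its mean part has length at most $\kappa$. Given $x_m$, the length of its centered part has expectation at most $\kappa$. This length changes by at most $2\kappa\|W_j\|$ when $y_{jm}$ changes.

By the bounded differences inequality, the squared length of the snapshot has subexponential norm at most $C\kappa^2$. Bernstein's inequality gives
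$$\mathbb P\big(\big||T|_M^2-1\big|>\delta/2\big)\le2e^{-c\delta^2M/\kappa^4}.$$

We may factor out the kernels $G$ with $[G]=0$, since $\bar v$ vanishes on them almost surely. Restrict $W$ to a union of two index sets of size $k$. This gives at most $(en/k)^{2k}$ subspaces, each of dimension at most $3kp$. Take a $1/4$-net of size at most $9^{3kp}$ in each unit sphere. Since $k\log(en/k)\ge\log N$, a union bound shows that, with the stated probability, the symmetric bilinear form associated with $|T|_M^2-\mathsf N^2$ has norm at most $\delta$ on every such subspace.

For general $W$, sort its entries by decreasing norm and split them into blocks $W^0,W^1,\dots$ of size $k$. Then
$$\sum_{l\ge1}\|W^l\|_2\le\|W\|_1/\sqrt k.\tag{A.1}$$
Expanding the bilinear form along $(G,W^0),(0,W^1),\dots$ proves the claim. ∎

**Lemma A.2.** Every aligned $Z$ satisfies $\|Z\|_1\le2\sqrt r\,\|Z\|_{\mathcal E}$.

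**Proof.** Alignment gives
$$\sum_{j\notin S}\|Z_j\|=\Big\|\sum_{j\notin S}Z_j\Big\|\le\|\bar Z\|+\sum_{j\in S}\|Z_j\|.$$
If $\lambda_0>0$, it follows that
$$\|Z\|_1\le\lambda_0^{-1/2}[\bar Z]+2\sqrt s\,\|Z\|_2\le2\sqrt{s+1/\lambda_0}\,\|Z\|_{\mathcal E}.$$
In all cases, $\|Z\|_1\le\sqrt n\|Z\|_2$. ∎

**Proof of Theorem 3.1.** Apply Lemma A.1 with $k=\lceil r\rceil$ and $\delta/9$, and then Lemma A.2. With probability at least $1-1/N$, in every row,
$$(1-\delta)\|Z\|_{\mathcal E}^2\le|\mathcal AZ|_M^2\le(1+\delta)\|Z\|_{\mathcal E}^2\quad\text{for all aligned }Z.\tag{A.2}$$
Averaging over rows and using (2.1) proves (i).

For (ii), condition on the positions. For $|I|=k$, let $P_I$ be the orthogonal projection onto $T(\mathcal H\times\mathcal H^I)$, a space of dimension at most $2kp$. By the chi-square tail bound, with probability at least $1-1/N$, all rows and all such $I$ satisfy
$$|P_I\xi^i|_M^2\le\omega^2:=Cr(p+\log(eN/r))/M.$$
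On each block in the proof of Lemma A.1 we have $|T|_M\le\sqrt2\,\mathsf N$. So (A.1) and Lemma A.2 give
$$M^{-1}\xi^i\cdot\mathcal AZ\le5\omega\|Z\|_{\mathcal E}\quad\text{for aligned }Z.$$

Let $Z^i$ be the error arrays of a minimizer. Comparing its loss with that of the truth gives
$$\tfrac12\sum_i\|Z^i\|_{\mathcal E}^2\le10\sigma\omega\sum_i\|Z^i\|_{\mathcal E}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

We will also use the following consequence of Lemma A.1 with $\delta=1/4$:
$$\mathcal AZ=0\quad\Longrightarrow\quad\|Z\|_{\mathcal E}\le\|Z\|_1/\sqrt k.\tag{A.3}$$

**Remark A.3 (Imposing sparsity).** Let $\sigma=0$ and $5s\le n$. In each row, minimize $\|\cdot\|_1$ among all arrays that fit the data. The error $Z$ satisfies $\|Z\|_1\le2\sqrt s\|Z\|_2$, so (A.3) with $k=5s$ forces $Z=0$. This different estimator succeeds with $C\kappa^4s(p+\log(eN/s))$ snapshots, for any $\lambda_0$.

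### A.2 A score function

In Sections A.2–A.4, both assumptions hold. For $\Phi\ne0$, define
$$g_\Phi(x,y)=F_\Phi(x)^{\mathsf T}\Sigma_\Phi(x)^{-1}\big(\Phi(y-x)-F_\Phi(x)\big).$$
Direct calculation gives
$$\mathbb E g_\Phi(x,Y)=0,\qquad \mathbb E g_\Phi(x,Y)^2=\ell_\Phi(x),\qquad \mathbb E\big(g_\Phi(x,Y)\Phi(Y-x)\big)=F_\Phi(x).\tag{A.4}$$

The eigenvalues of $\Sigma_\Phi(x)$ lie between $\kappa^{-2}\|\Phi\|_\infty^2$ and $\|\Phi\|_\infty^2$. Therefore
$$\ell_\Phi(x)\le\frac{\kappa^4[\Phi]^2}{\|\Phi\|_\infty^2}\le\kappa^4\lambda(\Phi),\qquad |g_\Phi|\le2\kappa\sqrt{\ell_\Phi}\le2\kappa^3\sqrt{\lambda(\Phi)}.\tag{A.5}$$

Write $t_\Phi^2=\sum_m\ell_\Phi(x_m)$. Under (3.1), also put $\Lambda=\log(N\lambda)$. For $K\ge2$,
$$\Lambda\ge K\log\kappa\ge1,\qquad \Lambda/\lambda\ge\tfrac12\kappa^{K/2}\log N.\tag{A.6}$$
The last inequality follows from $\log N=\Lambda+\log(1/\lambda)\le2\Lambda\lambda^{-1/2}$.

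### A.3 The lower bounds

Choose $\Phi_0$ with $\lambda(\Phi_0)=\lambda$ and $\|\Phi_0\|_\infty=1$. Write $v_j=v_j(\Phi_0)$, $g=g_{\Phi_0}$, $t=t_{\Phi_0}$ and $\eta=2\kappa^3\sqrt\lambda$.

**Lemma A.4 (Mass of half-spaces).** Suppose that $\eta\le1/2$ and $\theta\in(0,1]$. For every $u\in\mathbb R^{Md}\setminus\{0\}$,
$$\mathbb P(u\cdot v_j>0\mid x)\ge(12\kappa^2)^{-1-1/\theta}\exp\Big(-\frac{(1+\theta)t^2}{2(1-\eta)}\Big).$$

**Proof.** Let $Q$ have density $D=\prod_m(1-g(x_m,y_{jm}))$ with respect to $\mu^{\otimes M}$. By (A.4) and (A.5), it is a product probability measure under which $v_j$ has mean zero.

Take $|u|=1$ and $U=u\cdot v_j$. Each factor of $D$ is at least $1/2$, so Assumption 2.2, applied snapshot by snapshot, gives $w:=\mathbb E_QU^2\ge1/(2\kappa^2)$. The independent summands of $U$ are centered and bounded by $1$. Hence
$$\mathbb E_QU^4\le3w^2+w\le3\kappa^2w^2.$$
Since $U$ is centered, the Cauchy–Schwarz and Hölder inequalities give
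$$Q(U>0)\ge\frac{(\mathbb E_Q|U|)^2}{4w}\ge\frac{w^2}{4\mathbb E_QU^4}\ge\frac1{12\kappa^2}.$$

For $|z|\le\eta$, Taylor's formula gives
$$(1-z)^{1+\theta}\le1-(1+\theta)z+\frac{\theta(1+\theta)z^2}{2(1-\eta)}.$$
So $\mathbb E(D^{1+\theta}\mid x)\le\exp\big(\theta(1+\theta)t^2/(2(1-\eta))\big)$. The claim now follows from Hölder's inequality in the form
$$Q(U>0)^{1+\theta}\le\mathbb E(D^{1+\theta}\mid x)\,\mathbb P(U>0\mid x)^\theta.\qquad∎$$

We use the $\varepsilon$-net theorem [17] for the half-spaces $\{v:u\cdot v>0\}$, $u\ne0$, whose VC dimension is $Md$. It states that if each has probability at least $q$, then $n'$ i.i.d. points meet all of them with probability at least $1-N^{-2}$, provided that
$$qn'\ge C\big(Md\log(2/q)+\log N\big).\tag{A.7}$$
In that event, the separation theorem shows that the points generate all of $\mathbb R^{Md}$ as a convex cone.

**Proof of Theorem 3.2(ii).** In row $i$, use only the indices $j$ with $a^*_{ij}=0$. Condition (3.1) gives $s\le N/2$, so there are $n'\ge N/4$ of them.

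The summands of $t^2$ lie in $[0,\kappa^4\lambda]$, and $\mathbb Et^2\le(2-\varepsilon)\Lambda$. For large $K$, Chernoff's inequality and (A.6) give
$$\mathbb P\big(t^2>(2-\varepsilon/2)\Lambda\big)\le e^{-c\varepsilon^2\Lambda/(\lambda\kappa^4)}\le N^{-2}.$$

Work outside this event, and take $\theta=\varepsilon/16$. For large $K$, we have $\eta\le\varepsilon/16$ and $(12\kappa^2)^{17/\varepsilon}\le e^{\varepsilon\Lambda/16}$. Also,
$$\frac{(1+\varepsilon/16)(1-\varepsilon/4)}{1-\varepsilon/16}\le1-\varepsilon/8.$$
By Lemma A.4, we may therefore take $q=e^{-(1-\varepsilon/16)\Lambda}$.

The left side of (A.7) is at least $e^{\varepsilon\Lambda/16}/(4\lambda)$. The right side is at most $C\kappa^2\Lambda^2/\lambda$. Since $\Lambda\ge K\log\kappa$, condition (A.7) holds for large $K$. So, with probability at least $1-2/N$, the chosen columns generate $\mathbb R^{Md}$ as a cone in every row.

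It remains to satisfy the row normalization. In row $i$, choose nonnegative vectors $b_i$ and $z_i\ne0$, supported on the chosen indices, such that
$$\sum_jb_{ij}v_j=(V^{i,m})_m,\qquad \sum_jz_{ij}v_j=0.$$
To obtain $z_i$, write the negative of one column as a nonnegative combination of the columns.

For any $R>\max_i|b_i|$, choose $\tau_i\ge0$ with $|b_i+\tau_iz_i|=R$. The rows $(b_i+\tau_iz_i)/R$ form a matrix in $\mathcal M$ that shares no edge with $\mathbf a^*$. Together with the kernel $R\Phi_0$, it fits the data exactly. Varying $R$ gives a continuum of zeros. ∎

**Proof of Theorem 3.3.** The hypotheses imply $N\ge\kappa^{K'}$. If $K'\ge K+10$, then $\eta\le1/2$ and $t^2\le M\kappa^4\lambda\le1$. Lemma A.4 with $\theta=1$ allows $q=c\kappa^{-4}$.

Since $Md\le\kappa^{2-K'}N$ and $\log N\le\sqrt N\le\kappa^{-K'/2}N$, condition (A.7) holds for large $K'$. The construction in the preceding proof then applies. ∎

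### A.4 The sharp upper bound

**Proof of Theorem 3.2(i).** It suffices to show that, in every row, no nonzero aligned $Z$ satisfies $\mathcal AZ=0$. Discarding snapshots, we may assume that $(2+\varepsilon)\Lambda\le M\lambda\le4\Lambda$. Set
$$k=\lceil\kappa^{-K_1}/\lambda\rceil,\qquad h=\lceil\kappa^{-K_2}/\lambda\rceil,\qquad t_0^2=(2+\varepsilon/4)\Lambda.$$
We choose an absolute constant $K_1$, then $K_2=K_2(\varepsilon)$, and then $K=K(\varepsilon)$, each sufficiently large. In particular, $h\le k\le n$ and
$$\log(en/k)\le\log(en/h)\le(1+\varepsilon/32)\Lambda,\qquad \frac sk\le\kappa^{K_1-K},\qquad \frac hk\le2\kappa^{K_1-K_2}.\tag{A.8}$$
Since $p\le\kappa^2$, the choice of $K_1$ makes Lemma A.1 applicable with $\delta=1/4$. Thus (A.3) holds in all rows with probability at least $1-1/N$.

*Step 1: a family of test vectors.* Fix a $1/N$-net of the unit sphere of $(\mathcal H,\|\cdot\|)$ with at most $(3N)^p$ points. Let $\Psi$ belong to this net. By (A.5) and Chernoff's inequality, except with probability $e^{-c\varepsilon^2M/\kappa^4}$,
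$$t_\Psi^2\ge(1-\varepsilon/6)M\lambda(\Psi)\ge(2+\varepsilon/2)\Lambda.\tag{A.9}$$
Condition on such an $x$, and define
$$u=t_\Psi^{-1}\big(\Sigma_\Psi(x_m)^{-1}F_\Psi(x_m)\big)_m,\qquad G_j=-u\cdot\tilde v_j(\Psi),\qquad H_j=\sup_{\|\Phi\|\le1}|u\cdot\tilde v_j(\Phi)|.$$
Then $u\cdot\bar v(\Psi)=t_\Psi$, $|u|\le\kappa$ and $|G_j|\le H_j$.

By (A.4), (A.5) and (A.9), $G_j$ has variance one and is a sum of independent centered terms bounded by $3\kappa^3/\sqrt M$. Since $t_0^2\le M\lambda$, Bernstein's inequality gives
$$\mathbb P(G_j>t_0\mid x)\le\exp\Big(-\frac{t_0^2}{2(1+\kappa^3\sqrt\lambda)}\Big)\le e^{-(1+\varepsilon/16)\Lambda}.$$
Take a union bound over sets of size $h$ and use (A.8). Except with probability $e^{-\varepsilon h\Lambda/32}$,
$$\#\{j:G_j>t_0\}<h.\tag{A.10}$$

For a fixed unit kernel $\Phi$, Hoeffding's inequality shows that $u\cdot\tilde v_j(\Phi)$ is subgaussian with variance proxy $\kappa^4$. The variable $H_j^2$ is the sum of $p$ such squares, taken over an orthonormal basis. By Jensen's inequality, $\mathbb E(e^{H_j^2/(C\kappa^6)}\mid x)\le2$. Markov's inequality and a union bound then show that, except with probability $e^{-h\Lambda}$,
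$$\sum_{j\in I}H_j^2\le C\kappa^6h\Lambda\quad\text{whenever }|I|\le h.\tag{A.11}$$
Separating the $h$ largest $H_j$ from the others, we deduce that for every $W\in\mathcal H^n$,
$$\sum_j|u\cdot\tilde v_j(W_j)|\le C\kappa^3\sqrt\Lambda\,\big(\|W\|_1+\sqrt h\,\|W\|_2\big).\tag{A.12}$$

By (A.6), both $M$ and $h\Lambda$ are at least $\frac12\kappa^{K/2-K_2}\log N$. For large $K$, statements (A.9)–(A.12) therefore hold for all rows and all net points with probability at least $1-1/N$.

*Step 2: an aligned null vector has spread-out weights.* Suppose that $\mathcal AZ=0$, where $Z\neq0$ and $Z_j=b_j\Phi$ for $j\notin S$, with $|S|\le s$, $b_j\ge0$ and $\|\Phi\|=1$. By (A.3),
$$\sqrt k\,\|Z\|_{\mathcal E}\le\sum_{j\notin S}b_j+\sqrt s\,\|Z\|_{\mathcal E}.$$
Since $s\le k/4$, the sum is positive. Rescale $Z$ so that it equals one. Then
$$\|Z\|_2\le2/\sqrt k,\qquad \|\bar Z-\Phi\|\le\sum_{j\in S}\|Z_j\|\le\gamma:=2\sqrt{s/k}.$$
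We may assume $\gamma\le1/4$.

Put $\beta=\|\bar Z\|\in[1-\gamma,1+\gamma]$, and choose a net point $\Psi$ within $1/N$ of $\bar Z/\beta$. Then $\|\Phi-\Psi\|\le2\gamma+1/N\le1$. Define $W_j=Z_j$ on $S$ and $W_j=b_j(\Phi-\Psi)$ elsewhere. This array satisfies
$$\|W\|_1\le3\gamma+1/N,\qquad\|W\|_2\le2/\sqrt k.$$

*Step 3: spread-out weights cannot cancel the mean.* Pair the equation $\mathcal AZ=0$ with the vector $u$ associated with $\Psi$. This gives
$$\beta t_\Psi=\sum_{j\notin S}b_jG_j-\sum_ju\cdot\tilde v_j(W_j)-u\cdot\bar v(\bar Z-\beta\Psi).$$
By (A.10), (A.11) and the Cauchy–Schwarz inequality, the first term is at most $t_0+C\kappa^3\sqrt{\Lambda h/k}$. The second is bounded by (A.12). The third has absolute value at most $2\kappa^2\sqrt M/N\le4\kappa^{2-K}\sqrt\Lambda$.

Divide by $\sqrt\Lambda$ and use (A.9):
$$\sqrt{2+\varepsilon/2}-\sqrt{2+\varepsilon/4}\le C\kappa^3\big(\sqrt{s/k}+\sqrt{h/k}+\kappa^{-K}\big).$$
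The left side is at least $\varepsilon/13$. By (A.8) and $\kappa\ge2$, the right side is smaller once $K_2$ and then $K$ are large. This is a contradiction. ∎

### A.5 Convergence of ALS

**Proof of Theorem 3.4.** Rescale so that $\|\Phi_*\|=1$. In this proof, implied constants depend only on $(\kappa,\lambda_0,s)$. We work on the event (A.2), with a small $\delta=\delta(\kappa,\lambda_0,s)$.

Each least squares step minimizes over a convex set of aligned arrays. Let $\widehat Z$ be an empirical minimizer, and let $Z^\circ$ minimize $\|\cdot\|_{\mathcal E}$ over the same set. The projection inequality and (A.2) give
$$\|\widehat Z-Z^\circ\|_{\mathcal E}^2\le\|\widehat Z\|_{\mathcal E}^2-\|Z^\circ\|_{\mathcal E}^2\le4\delta\|Z^\circ\|_{\mathcal E}^2.\tag{A.13}$$
For a kernel step, these squared norms are averaged over rows. Bars over vectors denote sums of coordinates, and $s_i=\bar a_i^*\in[1,\sqrt s]$.

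*Initialization.* Write $\Phi=\Theta/\sqrt n$. At the complete network, the population loss of row $i$ is
$$n^{-1}\|\Theta-s_i\Phi_*\|^2+[\Theta-s_i\Phi_*]^2+1-s_i^2/n.$$
Its average is minimized by $\Theta=(N^{-1}\sum_is_i)\Phi_*$, and the minimum is $O(1)$. By (A.13) and $\lambda_0>0$, the kernel $\Phi^0$ is a positive multiple of $\Phi_*+\Delta$, where $\langle\Delta,\Phi_*\rangle=0$ and $\|\Delta\|=O(\sqrt\delta)$.

Positive factors do not affect the normalized network step. We therefore analyze one iteration from $\Phi_*+\Delta$, with $\langle\Delta,\Phi_*\rangle=0$ and $\Delta$ small. Put
$$\zeta=\|\Delta\|,\qquad \chi=\zeta+\sqrt\delta,\qquad w=[\Phi_*]^2,\qquad f(\Delta)=[\Delta,\Phi_*]/w.$$

*Network step.* Fix a row with true weights $a^*$, and write the candidate as $b=a^*+h\ge0$. Its population loss is
$$|h|^2+\zeta^2|b|^2+[s_i\Delta+\bar h(\Phi_*+\Delta)]^2.$$
This is $O(\zeta^2)$ at $h=0$. So the population minimizer satisfies $|h^\circ|+|\bar h^\circ|=O(\zeta)$. By (A.13), an empirical minimizer $h$ satisfies $|h-h^\circ|+|\bar h-\bar h^\circ|=O(\sqrt\delta\,\zeta)$.

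The optimality conditions for $h^\circ$ read
$$(1+\zeta^2)b^\circ=a^*+y,\qquad y_j=\max\{\beta,-a_j^*\},\qquad \beta=-[s_i\Delta+\bar h^\circ(\Phi_*+\Delta),\Phi_*+\Delta].$$
Thus $|y-h^\circ|+|\bar y-\bar h^\circ|=O(\zeta^2)$ and $\beta=-w(s_if(\Delta)+\bar y)+O(\zeta^2)$. Moreover, $\bar y=\theta\beta$ for some $\theta\ge0$. Since $\theta/(1+\theta w)\le1/\lambda_0$, we obtain
$$\bar y=-\frac{\theta w}{1+\theta w}\,s_if(\Delta)+O(\zeta^2).$$

Write the normalized empirical row as $b/|b|=a^*+z_i$. Expanding the normalization gives
$$|z_i|+|\bar z_i|=O(\zeta),\qquad \bar z_i=\bar y-s_i\,a^*\!\cdot y+O(\chi\zeta).$$

We claim that $s_i\,a^*\!\cdot y$ lies between $0$ and $\bar y$. For $\beta\ge0$, this follows from $s_i^2\le n$. For $\beta<0$, write $-y_j=a_j^*\varphi(a_j^*)$ on the support of $a^*$, where $\varphi(t)=\min\{1,|\beta|/t\}$ is nonincreasing. Chebyshev's sum inequality with weights $a_j^*$ gives
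$$\Big(\sum_j a_j^*\Big)\Big(\sum_j (a_j^*)^2\varphi(a_j^*)\Big)\le\Big(\sum_j(a_j^*)^2\Big)\Big(\sum_j a_j^*\varphi(a_j^*)\Big),$$
which proves the claim. Consequently,
$$\bar z_i=-\omega_is_if(\Delta)+O(\chi\zeta)\quad\text{for some }\omega_i\in[0,1].\tag{A.14}$$

*Kernel step.* Write the new kernel as $\Phi_*+\Gamma$. Both the true row and the new row have unit length, so the population loss of row $i$ is
$$|z_i|^2\big(1+\langle\Phi_*,\Gamma\rangle\big)+\|\Gamma\|^2+[\bar z_i\Phi_*+(s_i+\bar z_i)\Gamma]^2.$$
This is $O(\zeta^2)$ at $\Gamma=0$.

Define $P$ by $\langle P\Phi,\Psi\rangle=[\Phi,\Psi]$. Put $q=N^{-1}\sum_is_i^2\le s$ and $R=qP(I+qP)^{-1}$. The population normal equation gives
$$(I+qP)\Gamma^\circ=-\Big(\frac1N\sum_is_i\bar z_i\Big)P\Phi_*+O(\zeta^2).$$
By (A.13) and (A.14), the empirical update is
$$\Gamma=\omega f(\Delta)R\Phi_*+O(\chi\zeta)\quad\text{for some }\omega\in[0,1].$$
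The new kernel is therefore a positive multiple of $\Phi_*+\Delta'$, where $\langle\Delta',\Phi_*\rangle=0$ and
$$\Delta'=\omega f(\Delta)U+O(\chi\zeta),\qquad U=R\Phi_*-\langle R\Phi_*,\Phi_*\rangle\Phi_*.$$

*Contraction.* Put $\nu=1/(3(1+s\kappa^2))$. The operator $R$ commutes with $P$, and its spectrum lies in $[0,1-3\nu]$. Hence $\|U\|\le1$. Also,
$$f(U)=\frac{[R\Phi_*,\Phi_*]}{[\Phi_*]^2}-\langle R\Phi_*,\Phi_*\rangle$$
is a difference of two numbers in $[0,1-3\nu]$, so $|f(U)|\le1-3\nu$. In the norm $\|\Delta\|_\dagger=|f(\Delta)|+\nu\|\Delta\|$, it follows that
$$\|\Delta'\|_\dagger\le\big(1-2\nu+O(\chi)\big)\|\Delta\|_\dagger.$$

Initially $\|\Delta\|_\dagger=O(\sqrt\delta)$. For small $\delta$, induction shows that $\chi=O(\sqrt\delta)$ throughout, and that each iteration contracts this norm by the factor $1-\nu$. The unnormalized rows stay close to unit vectors, so they can be normalized. The bounds $|z_i|+\|\Gamma\|=O(\zeta)$ finish the proof. ∎

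### A.6 The Kuramoto model

**Proof of Corollary 4.1.** Reduce $\mu$ modulo $2\pi$. Its density with respect to the uniform law lies in $[1-\alpha,1+\alpha]$, where $\alpha=2\sum_{k\ge1}e^{-vk^2/2}\le1/2$.

For $\Phi(x)=\sum_{1\le|k|\le J}c_ke^{\mathrm ikx}$, we have $F_\Phi(x)=\sum_kc_ke^{-vk^2/2}e^{-\mathrm ikx}$. Both ratios
$$\frac{\Sigma_\Phi(x)}{\sum_k|c_k|^2},\qquad \frac{[\Phi]^2}{\sum_k|c_k|^2e^{-vk^2}}$$
therefore lie in $[1-\alpha,1+\alpha]$. For the first, use that a variance is the minimum mean square distance to a constant.

Applying the Cauchy–Schwarz inequality to the $2J$ Fourier coefficients verifies both assumptions with $\kappa^2=4J$. The same ratios give
$$\frac{1-\alpha}{1+\alpha}\,e^{-vJ^2}\le\lambda\le\frac{1+\alpha}{1-\alpha}\,e^{-vJ^2}.$$

Part (a) follows from Theorem 3.1. In (b), we have $\lambda=N^{-\gamma+o(1)}$ and $\kappa=N^{o(1)}$, so Theorem 3.2 applies for every fixed $\varepsilon$ once $N$ is large.

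In (c), $\kappa$ is fixed and $\lambda=(1+o(1))N^{-\beta J^2}$. Apply Theorem 3.2 when $\beta J^2<1$, and Theorems 3.1 and 3.3 otherwise. ∎
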